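Claude

*Autonomous unpublished manuscript*

Note

# A short analysis of competitive search for many edges in a hypergraph

**Abstract**

Let $E$ be a hypergraph of rank at most $r$ with an unknown number $d$ of defective edges, none containing another. We show that one three-step recursion identifies all of them with at most $d(\lceil\log_2|E|\rceil+2r-2)+\binom{d+r}{r}$ edge tests. This gives a short, self-contained proof of the bound $d\lceil\log_2|E|\rceil+(r-1)^{\lfloor r/2\rfloor}d^r+o(d^r)$ of Chen and Hwang for fixed $r$. It also replaces their coefficient of $d^r$ by $1/r!$ and makes the lower-order term explicit. The proof uses only bisection and a count of the leaves of a binary tree.

*Keywords:* Competitive algorithm; Hypergraph; Edge test; Group testing; Deletion and contraction

## 1. Introduction

Let $E$ be a nonempty family of subsets, called *edges*, of a finite vertex set $V$. We say that $E$ has *rank at most* $r$ if no edge has more than $r$ vertices, and that it is an *$r$-graph* if all edges have exactly $r$. Throughout, $r\ge1$ and logarithms are to base 2.

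An unknown subfamily $D\subseteq E$ consists of the *defective edges*, and we write $d=|D|$. A *test* on a set $S\subseteq V$ is *positive* if $S$ contains a defective edge and *negative* otherwise. The task is to determine $D$ by adaptively chosen tests. A *competitive* algorithm is given $E$ but no information on $d$. As in [4], we assume that no defective edge contains another. This is automatic for $r$-graphs, and in general the test outcomes depend only on the minimal members of $D$.

The problem was posed for graphs by Aigner [2]. For $d=1$, Damaschke [6] showed that $\lceil\log|E|\rceil+1$ tests suffice in a graph, and Triesch [12] obtained $\lceil\log|E|\rceil+r-1$ in rank $r$. For graphs with several defective edges, Johann [11] proved the bound $d(\lceil\log(|E|/d)\rceil+7)$ when $d$ is known, and Hwang [10] proved $d(\lceil\log|E|\rceil+4)$ when it is not. Chen and Hwang [4] then treated unknown $d$ in any fixed rank. Their two theorems, one for $r$-graphs and one for general hypergraphs, give the bound

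$$d\lceil\log|E|\rceil+(r-1)^{\lfloor r/2\rfloor}d^r+o(d^r). \tag{1}$$

The case in which every set of at most $r$ out of $n$ vertices is a candidate has also been studied, as learning a hidden hypergraph or as group testing for complexes [1,3,5,7]. For $d\ge r$, with $d$ a known bound, Abasi, Bshouty and Mazzawi [1] use $O((3e)^r(rd)^{r/2+3/2}+rd\log n)$ tests. For large $r$ this has a smaller power of $d$ than (1), but it does not give the term $d\lceil\log|E|\rceil$ for a prescribed $E$.

In this note we give a competitive algorithm that uses at most

$$d\bigl(\lceil\log|E|\rceil+2r-2\bigr)+\binom{d+r}{r} \tag{2}$$

tests, which implies both theorems of [4]. Our aim is a simple proof, and we do not claim that (2) is optimal; for graphs, [10] is stronger.

The proof in [4] alternates a partition stage with a search stage, builds vertex covers, calls subroutines of all smaller ranks, and estimates a recurrence summed over subsets. It also imports a procedure of Triesch and Johann for finding one edge. Here a two-way branching replaces the stages and subroutines, and a count of binary words replaces the recurrence. The procedure for one edge is proved from scratch.

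## 2. The general approach

As in [4], there are three things to arrange: (i) extracting one defective edge from a positive set, (ii) keeping known defective edges out of later tests, and (iii) counting the tests.

(i) We follow Triesch's plan [12]: locate one vertex of a defective edge by a weighted search, and then lower the rank. His procedure, as adapted by Johann (see [4, Lemma 1]), uses a greedy vertex cover and Kraft's inequality, and takes $\lceil\log|E|\rceil+r$ tests. We can afford a few more. So we order the vertices arbitrarily and use the midpoint device of Gilbert and Moore [9] for alphabetic codes. The empty set is allowed as an edge for the sake of the induction.

**Lemma 1.** *Let $F$ be a hypergraph of rank at most $r$ with $m$ edges, at least one of which is defective. Then some defective edge can be found with at most $\lceil\log m\rceil+2r-2$ tests.*

**Proof.** Number the vertices $1,\dots,n$. Let $F_i$ be the class of edges whose largest vertex is $i$, with the empty edge, if present, forming $F_0$. Put $m_i=|F_i|$. Let $j$ be the least index such that $F_j$ contains a defective edge. The test on $\{1,\dots,i\}$ is positive exactly when $j\le i$.

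We use induction on $r$. If $r=1$, there are $m$ nonempty classes with one edge each, and binary search finds $j$, and hence a defective edge, with $\lceil\log m\rceil$ tests.

Let $r\ge2$. To each nonempty class $F_i$ assign the point

$$c_i=m_0+\dots+m_{i-1}+m_i/2\ \in(0,m].$$

These points increase with $i$, so for any real $x$ at most one test decides whether $c_j\le x$. Starting from $(0,m]$, bisect repeatedly and keep the half containing $c_j$, until only one of the points remains. Every other point is at distance more than $m_j/2$ from $c_j$, so this has happened by the time the length is at most $m_j/2$. Thus we learn $j$ with at most $\lceil\log(m/m_j)\rceil+1$ tests.

If $j=0$, the empty edge is defective and we are done within the bound. Otherwise consider

$$F'=\{e\setminus\{j\}:e\in F_j\},$$

and call $e\setminus\{j\}$ defective when $e$ is. This hypergraph has $m_j$ edges, at least one of them defective, and rank at most $r-1$. By the minimality of $j$, a test for $F'$ on $X\subseteq\{1,\dots,j-1\}$ has the same outcome as the test for $F$ on $X\cup\{j\}$. By induction we find a defective edge of $F'$, and hence of $F$. Since $\lceil a\rceil+\lceil b\rceil\le\lceil a+b\rceil+1$, the total number of tests is at most

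$$\lceil\log(m/m_j)\rceil+1+\lceil\log m_j\rceil+2r-4\le\lceil\log m\rceil+2r-2.\qquad\square$$

(ii) Removing a vertex from each known defective edge before testing is a device used in [1,4,11], and looking for the edges through a fixed set $K$ is taken from [4]. We make these choices one vertex at a time, by the usual deletion–contraction split. Suppose we are looking for the defective edges $e$ with $K\subseteq e\subseteq S$, and $S$ contains a known defective edge $f\not\subseteq K$. Take $v\in f\setminus K$. Either $v\notin e$, and we may delete $v$ from $S$, or $v\in e$, and we may add $v$ to $K$.

(iii) Along any sequence of such choices, the first can occur at most $d$ times and the second at most $r$ times. This leaves at most $\binom{d+r}{r}$ outcomes, by the count familiar from the Erdős–Szekeres bound on Ramsey numbers [8].

## 3. An algorithm for hypergraphs

Let $I$ be the set of defective edges found so far. It is shared by all calls of the following procedure. The algorithm sets $I=\emptyset$, runs $\mathrm{Search}(\emptyset,V)$ and outputs $I$.

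**Algorithm** $\mathrm{Search}(K,S)$, where $K\subseteq S\subseteq V$ and $|K|\le r$.

*Step 1:* If $|K|=r$, replace $S$ by $K$.

*Step 2:* If $S$ contains no edge of $I$, test $S$. If the test is negative, return. If it is positive, apply Lemma 1 to $\{e\in E:e\subseteq S\}$, testing only subsets of $S$, and add the edge found to $I$.

*Step 3:* Choose $f\in I$ with $f\subseteq S$. If $f\subseteq K$, return. Otherwise choose $v\in f\setminus K$, and call $\mathrm{Search}(K,S\setminus\{v\})$ and then $\mathrm{Search}(K\cup\{v\},S)$.

Step 2 ensures that $f$ exists in Step 3. A call with $|K|=r$ has $S=K$ and makes no further calls, so the conditions on $K$ and $S$ are maintained. The algorithm never uses $d$.

**Theorem 1.** *Let $E$ be a hypergraph of rank at most $r$ with $d$ defective edges, none containing another, where $d$ is unknown. The algorithm identifies all defective edges with at most*

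$$d\bigl(\lceil\log|E|\rceil+2r-2\bigr)+\binom{d+r}{r}$$

*tests.*

**Proof.** The calls form a binary tree. Label a branch 0 if it deletes $v$ from $S$, and 1 if it adds $v$ to $K$. Along a path from the root, $S$ never grows, and each 0 removes a vertex of a defective edge that was contained in $S$. So the path has at most $d$ zeros. It has at most $r$ ones, because $|K|\le r$. In particular, the tree is finite.

Extend the word of each leaf to a word with exactly $d$ zeros and $r$ ones. No leaf's word is a prefix of another's, so the extended words are distinct. Hence there are at most $\binom{d+r}{r}$ leaves.

Next we show that $I=D$ at the end. Lemma 1 gives $I\subseteq D$ at all times. Let $e\in D$. The condition $K\subseteq e\subseteq S$ holds at the root. It survives Step 1, since $|K|=r$ forces $e=K$. At a branching it passes to the first call if $v\notin e$, and to the second if $v\in e$. It therefore holds at some leaf. That leaf cannot end with a negative test in Step 2, because $e\subseteq S$. So it ends in Step 3 with an edge $f\in I$ such that $f\subseteq K\subseteq e$. No defective edge contains another, so $f=K=e$ and $e\in I$.

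Finally we count the tests, beginning with those on $S$ in Step 2. The leaves just found have $K=e$, so they are $d$ distinct leaves, and all of them end in Step 3. Each negative test on $S$ ends a leaf of its own, so there are at most $\binom{d+r}{r}-d$ negative ones. Each positive test on $S$ adds a new edge to $I$, so there are exactly $d$ positive ones. All remaining tests belong to the $d$ applications of Lemma 1, and each application takes at most $\lceil\log|E|\rceil+2r-2$. Adding these three amounts gives the bound. $\square$

**Corollary 1** (Chen and Hwang [4, Theorems 1 and 2])**.** *Fix $r$. Let $E$ be an $r$-graph, or a hypergraph of rank $r$ in which no defective edge contains another. Then all $d$ defective edges can be identified, without knowledge of $d$, with at most $d\lceil\log|E|\rceil+(r-1)^{\lfloor r/2\rfloor}d^r+o(d^r)$ tests. The error term does not depend on $E$, and for $r=1$ the coefficient is $0^0=1$, as in [4].*

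**Proof.** For every fixed $r\ge1$,

$$(2r-2)d+\binom{d+r}{r}=\frac{d^r}{r!}+O(d^{r-1}),$$

with an implied constant depending only on $r$. Since $1/r!\le1\le(r-1)^{\lfloor r/2\rfloor}$, the result follows from Theorem 1. $\square$
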